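# Optimal evolution time for quantum Boltzmann gradient estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient of a quantum Boltzmann machine can be estimated without bias by evolving its thermal state for a random time. That time is unbounded, and cutting it off at accuracy $\varepsilon$ leaves circuits that evolve for time $\frac1\pi\ln(1/\varepsilon)$. We determine how much evolution is necessary. For local Hamiltonians with local energy scale $\Lambda$, we give an exactly unbiased estimator of constant variance whose evolution time never exceeds $1+\frac1\pi\ln\Lambda$, whatever the accuracy and system size. For arbitrary Hamiltonians given as black boxes, we prove that the least evolution time compatible with $O(\varepsilon^{-2})$ thermal-state samples is $(\frac1\pi+o(1))\ln\ln\ln(1/\varepsilon)$. The estimator puts the evolution time in superposition, as a bounded analytic function of the position of a pointer. The lower bound holds for adaptive algorithms with joint measurements on any number of samples.

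## I. Introduction

A quantum Boltzmann machine (QBM) is a parameterized family of thermal states used as a variational ansatz [1]. Training one by gradient descent requires the response of a thermal expectation value to a change in the Hamiltonian. For noncommuting terms, this response is a correlation function in imaginary time, whereas a quantum computer supplies evolution in real time.

Patel, Koch, Patel, and Wilde [2] connected the two using quantum belief propagation [3, 4]. Their gradient estimator draws a time $t$ from the high-peak-tent density
$$p(t)=\tfrac2\pi\ln|\coth(\pi t/2)|$$
and runs a Hadamard test containing an evolution of duration $|t|$. The same density has since been used for natural gradients [5], evolved QBMs [6], and QBMs with hidden units [7].

The mean of $|t|$ is a small constant, but no finite bound holds for every circuit. The mass of $p$ beyond $|t|=T$ is asymptotic to $8e^{-\pi T}/\pi^2$, so truncation at accuracy $\varepsilon$ requires $T\approx\frac1\pi\ln(1/\varepsilon)$. This maximal evolution time is a standard measure of the coherence that an algorithm demands [8]. It is also logarithmic in $1/\varepsilon$ in the recent score-matching gradient estimator of Dong and Leng [9].

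In related work, Shen *et al.* [10] use a clock register to measure equilibrium correlations at many lags at once, with a resolution set by the time window. Chen and Gilyén [11] prove black-box lower bounds on the number of thermal samples needed to estimate expectation values.

We ask whether the tail of $p$ reflects a requirement of the task: *how long must the circuits of any gradient estimator evolve?* To our knowledge, neither an unbiased estimator with bounded time at all temperatures nor a lower bound for general algorithms was known.

## II. Summary of main results

Let $G=\sum_j\theta_jG_j$ act on $n$ qubits, and let $\rho=e^{-G}/\operatorname{Tr}[e^{-G}]$. Fix a term $V=G_j$ and an observable $H$, both known Hermitian unitaries, such as Pauli strings. A sum $H=\sum_k\alpha_kH_k$ is handled by sampling a term and rescaling by $\|\alpha\|_1$, as in [2]. The quantity to be estimated is
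$$g=\frac{d}{dx}\frac{\operatorname{Tr}[He^{-G-xV}]}{\operatorname{Tr}[e^{-G-xV}]}\bigg|_{x=0}.$$

A *call* is a unitary $e^{-i\tau\otimes G}$, where $G$ acts on any $n$-qubit register and $\tau$ is a bounded Hermitian operator on an ancilla, possibly of infinite dimension. Its duration is $\|\tau\|$. This covers forward, backward, and controlled evolution.

A *circuit* takes any number of fresh copies of $\rho$, interleaves calls with arbitrary $G$-independent unitaries, measures, and keeps only the classical outcome. Its *evolution time* is the total duration of its calls.

We say that $(G,H,V)$ has *scale* $\Lambda\in[1,\infty]$ if
$$\big\|e^{G/2\Lambda}Oe^{-G/2\Lambda}\rho^{1/2}\big\|_2\le2\qquad\text{for }O\in\{H,V\}.\tag{1}$$
Every instance has scale $\infty$. Local instances have a scale independent of $n$. Specifically, if $H$ and all $G_j$ are Hermitian unitaries on at most $k$ qubits, then (1) holds whenever
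$$\Lambda\ge2k\max_i\sum_{j:\,G_j\text{ acts on qubit }i}|\theta_j|.\tag{2}$$

**Theorem 1 (Unbiased estimation in bounded time).** *For each finite $\Lambda\ge1$, there is a procedure that uses three copies of $\rho$ and evolution time at most $1+\frac1\pi\ln\Lambda$, and whose output $Y$ satisfies $\mathbb E[Y]=g$ and $\mathbb E[Y^2]\le169$ on every instance of scale $\Lambda$.*

For the remaining results, consider algorithms that choose circuits adaptively, each with finitely many outcomes and evolution time at most $T$. They may make $2^{o(n)}$ calls in total, a limit that excludes tomography of $G$. Let $N(\varepsilon,T,\Lambda)$ be the least number of copies with which such algorithms estimate $g$ to within $\varepsilon\in(0,1)$, with probability at least $2/3$, for all $n$ and all instances of scale $\Lambda$. Below, $C$ is a universal constant.

**Theorem 2 (Arbitrary Hamiltonians).** *For $T\ge2$,*
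$$N(\varepsilon,T,\infty)\le C\varepsilon^{-2-\kappa_+},\qquad\kappa_+=\exp(-e^{\pi(T-1)}).$$

**Theorem 3 (Lower bound).** *Let $T\ge1$ and $\kappa_-=\exp(-CTe^{\pi T})$. If $\Lambda\ge Ce^{\pi T}$ and $\ln(1/\varepsilon)\ge\kappa_-^{-2}$, then*
$$N(\varepsilon,T,\Lambda)\ge\varepsilon^{-2-\kappa_-}.$$

An unbiased estimator of bounded variance gives $N=O(\varepsilon^{-2})$. Hence the time in Theorem 1 is optimal in this model up to an additive constant. Together, the three theorems answer our question.

**Corollary 4.** *Fix a sufficiently large constant $C'$. Let $T_*$ be the infimum of those $T$ for which $N(\varepsilon,T,\Lambda)\le C'\varepsilon^{-2}$. As $\mu=\min\{\Lambda,\ln\ln(1/\varepsilon)\}$ tends to infinity,*
$$\tfrac1\pi(\ln\mu-\ln\ln\mu)-O(1)\le T_*\le\tfrac1\pi\ln\mu+1.$$

The next three sections explain the constructions. Complete proofs are in the appendices.

## III. The gradient as an imaginary-time integral

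Define the entire function $F(z)=\operatorname{Tr}[\rho He^{iGz}Ve^{-iGz}]$. Duhamel's formula gives
$$g=-\mathcal I+\langle H\rangle\langle V\rangle,\qquad\mathcal I=\int_0^1F(iy)\,dy,\tag{3}$$
where $\langle O\rangle=\operatorname{Tr}[O\rho]$. Measuring $H$ and $V$ on two copies and multiplying the outcomes estimates the second term without evolution, so only $\mathcal I$ concerns us.

Cyclicity of the trace gives the Kubo–Martin–Schwinger relation $F(\bar z+i)=\overline{F(z)}$. In particular, $F$ is real on the line $\operatorname{Im}z=\frac12$. With $U(z)=\int_0^zF(z')\,dz'$, it follows that
$$\mathcal I=2\operatorname{Re}\int_0^{1/2}F(iy)\,dy=2\operatorname{Im}U(x+i/2)\qquad\text{for every }x\in\mathbb R.\tag{4}$$

Replacing $p$ by another weight cannot yield Theorem 1, even for one qubit. To see this, take $G=-\omega Z/2$ and $H=V=X$, so that $F(t)=\cos\omega t+i\tanh(\omega/2)\sin\omega t$. Suppose that some finite complex measure $\mathfrak m$ on $[-T,T]$ gives $\mathcal I=\operatorname{Re}\int F\,d\mathfrak m$ for all small $\omega$. By analytic continuation,
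$$A_1(\omega)+A_2(\omega)\tanh(\omega/2)=\frac{\tanh(\omega/2)}{\omega/2},$$
where $A_1$ and $A_2$ are entire and $O(e^{T|\operatorname{Im}\omega|})$. Then $A_1$ vanishes at $2\pi ij$ for all integers $j\ge1$. These zeros violate the Blaschke condition in the upper half-plane, so $A_1\equiv0$. This contradicts $A_1(0)=1$.

## IV. Quantum algorithm for gradient estimation

We instead put the time in superposition. The pointer is a particle on a line, with position $u$ and momentum $q$. For $h,\vartheta>0$ and $S=\sinh\vartheta$, define
$$s(u)=\frac h\pi\ln\frac{1+e^{u+\vartheta}}{e^\vartheta+e^u},\qquad\psi(u)=\sqrt{\frac S2}\,\frac{\sqrt{-i\sinh u}}{S-i\sinh u},\qquad W=\int_{\mathbb R}|\psi|^2\,du,\tag{5}$$
with principal branches.

**Algorithm (pointer circuit).** The inputs are $h$, $\vartheta$, a real offset $x$, and a phase $\phi$.

1. Prepare the system in $\rho$, the pointer in $\psi/\sqrt W$, and a control qubit in $(|0\rangle+e^{i\phi}|1\rangle)/\sqrt2$.
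2. Apply $e^{-i\tau\otimes G}$, where $\tau=s(\hat u)-xZ/2$ acts on the pointer and the control.
3. Apply $|0\rangle\langle0|\otimes H+|1\rangle\langle1|\otimes V$, followed by $e^{i\tau\otimes G}$.
4. Measure $X$ on the control, with outcome $\pm1$, and measure the momentum $q$. Return $\pm We^{-\pi q}$.

Since $|s(u)|\le h\vartheta/\pi$ for real $u$, the evolution time is at most $2h\vartheta/\pi+|x|$.

With a linear $s$, this would be the work meter of Roncaglia, Cerisola, and Paz [12], followed by a Jarzynski-type exponential weight [13]. Its evolution time would then be unbounded.

Our $s$ is bounded on the real line, yet it maps the strip $0<\operatorname{Im}u<\pi$ into $0<\operatorname{Im}s<h$. The weight $e^{-\pi q}$ translates $u$ in the imaginary direction. As a result, the mean of the output is determined on the middle line of the strip, and the second moment on its upper edge. A suitable random choice of $\vartheta$ then gives the following.

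**Proposition 5.** *Suppose that $\|\rho^yO\rho^{1/2-y}\|_2\le M$ for $0\le y\le h$ and $O\in\{H,V\}$. For $\vartheta_0>0$, put*
$$b=h\big(1-\tfrac4\pi\arctan e^{-\vartheta_0}\big).$$
*Then $\operatorname{Re}\big[e^{i\phi}\int_0^bF(x+iy)\,dy\big]$ has an unbiased one-copy estimator with second moment at most $(3hM)^2$ and evolution time at most $2h\vartheta_0/\pi+|x|$.*

At scale $\Lambda$ we may take $h=\frac12+\frac1{2\Lambda}$. Then $b$ reaches $\frac12$ in time about $\frac1\pi\ln\Lambda$, and (4) gives Theorem 1.

In general only $h=\frac12$ is available, and $b$ falls short of $\frac12$ by an amount $\eta$ of order $e^{-\pi T}$. We cross this gap with a quenching function in the manner of Carleman [14]. The overhead is constant once $1/\eta\gtrsim\ln\ln(1/\varepsilon)$, which explains the triple logarithm.

## V. Lower bound on the evolution time

In our hard instances, each copy of $\rho$ contains a thermal qubit with a random level splitting $\omega$. It also contains a Haar-random label, without which a call cannot address that splitting. As with quantum money [15], the label cannot be passed to a later circuit as classical data. Each $\omega$ is therefore probed for time at most $T$.

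The key step shows that the gap of order $e^{-\pi T}$ is unavoidable. Let $\Psi(\omega)$ be the final state of a circuit and $A$ its output observable. Finite thermal variance allows $\|A\Psi(\omega)\|$ to grow like $e^{|\omega|/2}$ on the thermally suppressed side. The mean $\langle\Psi(\omega)|A|\Psi(\omega)\rangle$, however, must grow at a rate below $\frac12$ by an amount of order $e^{-\pi T}$. We prove this by treating bra and ket as separate complex variables, in the spirit of cross theorems for separately analytic functions [16]. We then perturb the law of $\omega$ so that $g$ changes while all such means barely do.

## VI. Discussion

For $G=\beta H_0$ with $H_0$ local, Theorem 1 gives a physical evolution time of $\frac\beta\pi\ln\beta+O(\beta)$ at large $\beta$. The convergence analysis of [2] uses only unbiasedness and bounded variance, so the new estimator can be substituted into that training algorithm. Since $-g$ is the Kubo–Mori covariance of $H$ and $V$, the results also apply to static susceptibilities and to the Kubo–Mori information matrix of [5].

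The results have three limitations. First, we improve the longest evolution, while the average was already constant in [2]. Second, we use controlled evolution and a continuous pointer, and we do not count gates. A digital implementation would still have a precision-dependent cost. Third, the lower bound concerns black-box access to $G$ and copies of a single thermal state. Its instances are nonlocal, and it does not cover finite differences between thermal states at different parameters.

## VII. Conclusion and outlook

At the standard sampling rate, the evolution time needed for a QBM gradient is $\frac1\pi\ln\min\{\Lambda,\ln\ln(1/\varepsilon)\}$ to leading order. It remains open whether the term $\ln\ln\mu$ in Corollary 4 can be removed. It would also be interesting to treat the Hessian computed in [2], which involves three-point functions.

## Appendix A: Preliminaries

We write $x_-=\max\{-x,0\}$. Operators carry the Hilbert–Schmidt inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_2$. We use two standard facts.

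*Markov's inequality.* A real polynomial $Q$ of degree $r$ satisfies $\max|Q'|\le2r^2\max|Q|$ on any interval of length one.

*The Borel transform* [17]. Let $D$ be entire with $|D(w)|\le e^{R_0|w|}$. Then $\mathcal B(\zeta)=\sum_jD^{(j)}(0)\zeta^{-j-1}$ converges for $|\zeta|>R_0$, and
$$Q(\partial)D(0)=\frac1{2\pi i}\oint Q(\zeta)\mathcal B(\zeta)\,d\zeta$$
for every polynomial $Q$. When $\operatorname{Re}(\zeta e^{i\alpha})>R_0$, the transform equals $\int D(w)e^{-\zeta w}\,dw$ along the ray $\arg w=\alpha$.

For $O\in\{H,V\}$ and complex $s$, let $\xi_O(s)=e^{iGs}Oe^{-iGs}\rho^{1/2}$.

**Lemma 6.**

*(a) $\langle\xi_H(s),\xi_V(s')\rangle=F(s'-\bar s)$.*

*(b) For real $t$, the norm $\|\xi_O(t+iy)\|_2=\|\rho^yO\rho^{1/2-y}\|_2$ is at most $1$ when $0\le y\le\frac12$. At scale $\Lambda$, it is at most $2$ when $0\le y\le\frac12+\frac1{2\Lambda}$. In particular, $|F(z)|\le1$ for $0\le\operatorname{Im}z\le1$.*

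*(c) Condition (2) implies (1).*

*Proof.* Part (a) follows from $[G,\rho]=0$.

In (b), the squared norm is $\operatorname{Tr}[O\rho^{2y}O\rho^{1-2y}]$. This is a nonnegative combination of exponentials in $y$, and so it is convex. It is invariant under $y\mapsto\frac12-y$ and equals $1$ at $y=0$. By (1), it is at most $4$ at $y=-\frac1{2\Lambda}$. The bound on $F$ follows from (a).

Part (c) is a standard commutator count (cf. [18]). Each term of an $r$-fold nested commutator of $G$ with $O$ acts on at most $(r+1)k$ qubits. Induction gives $\|\operatorname{ad}_G^r(O)\|\le\Lambda^rr!$. Hence $\|e^{G/2\Lambda}Oe^{-G/2\Lambda}\|\le\sum_{r\ge0}2^{-r}=2$. ∎

## Appendix B: Justification for main results

### 1. Organization

Section B2 analyzes the pointer circuit, and Section B3 deduces Theorems 1 and 2. Section B4 constructs the hard distributions, and Section B5 bounds the response of one circuit to them. Section B6 proves Theorem 3 and Corollary 4.

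### 2. The pointer circuit

Put $f(t)=F\big(x+\frac{2ih}\pi\arctan t\big)$ and
$$\mathcal J(S)=\int_0^S\frac{S}{\sqrt{S^2-t^2}}\,\frac{f(t)}{(1+t)^2}\,dt.$$

**Lemma 7.** *Under the hypothesis of Proposition 5, the output of the pointer circuit has mean $\operatorname{Re}[e^{i\phi}\mathcal J(S)]$ and second moment at most $(\pi M/2)^2$.*

*Proof.* On the strip $0<\operatorname{Im}u<\pi$, the function $-i\sinh u$ has positive real part. Thus $\psi$ is analytic there, continuous on the closure, and $O(e^{-|\operatorname{Re}u|/2})$. On both edges, $|\psi|^2$ integrates to
$$W=\int_{\mathbb R}\frac{S|\sinh u|\,du}{2(S^2+\sinh^2u)}\le\int_{\mathbb R}\frac{S\cosh u\,du}{2(S^2+\sinh^2u)}=\frac\pi2.$$

The argument of the logarithm in (5) is a real Möbius function of $e^u$ with positive determinant. It therefore preserves the upper half-plane, and $0<\operatorname{Im}s<h$ on the strip. On the middle line, direct calculation gives
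$$|\psi(u+\tfrac{i\pi}2)|^2=\frac{S\cosh u}{2(S+\cosh u)^2},\qquad\operatorname{Im}s(u+\tfrac{i\pi}2)=\frac h\pi\arctan\frac S{\cosh u}.\tag{6}$$

Let $\Xi_H(u)=\psi(u)\xi_H(s(u)-x/2)$ and $\Xi_V(u)=\psi(u)\xi_V(s(u)+x/2)$. These are analytic on the strip, continuous up to the real axis, and bounded in norm by $M|\psi(u)|$. Write $\hat\Xi(q)=(2\pi)^{-1/2}\int e^{-iqu}\Xi(u)\,du$. The outcome $(\pm1,q)$ has probability density
$$\frac1{4W}\big\|\hat\Xi_H(q)\pm e^{i\phi}\hat\Xi_V(q)\big\|_2^2.$$

For $0\le y<\pi$, Cauchy's theorem shows that $\Xi_O(\cdot+iy)$ has Fourier transform $e^{-yq}\hat\Xi_O(q)$. Plancherel's theorem, followed by Fatou's lemma as $y\to\pi$, yields
$$\int e^{-2\pi q}\|\hat\Xi_O(q)\|_2^2\,dq\le M^2W.$$
The second moment is therefore
$$\frac W2\int e^{-2\pi q}\big(\|\hat\Xi_H\|_2^2+\|\hat\Xi_V\|_2^2\big)\,dq\le M^2W^2.$$

The mean is the real part of $e^{i\phi}$ times
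$$\int e^{-\pi q}\langle\hat\Xi_H,\hat\Xi_V\rangle\,dq=\int\big\langle\Xi_H(u+\tfrac{i\pi}2),\Xi_V(u+\tfrac{i\pi}2)\big\rangle\,du=\int_{\mathbb R}\frac{S\cosh u}{2(S+\cosh u)^2}\,f\Big(\frac S{\cosh u}\Big)\,du.$$
The first equality is Plancherel's theorem, and the second uses (6) and Lemma 6(a). Substituting $t=S/\cosh u$ gives $\mathcal J(S)$. ∎

*Proof of Proposition 5.* Abel's identity $\int_t^rS\,[(r^2-S^2)(S^2-t^2)]^{-1/2}\,dS=\pi/2$ implies
$$\frac2\pi\int_0^{\pi/2}\mathcal J(r\sin\alpha)\,d\alpha=\int_0^r\frac{f(t)}{(1+t)^2}\,dt.$$

Let $S_0=\sinh\vartheta_0$, so that $b=\frac{2h}\pi\arctan S_0$. The function $\gamma(t)=(1+t)^2/(1+t^2)$ increases from $1$ to $2$ on $[0,1]$ and decreases afterwards. Hence the signed measure $\mathfrak m=\gamma(S_0)\delta_{S_0}-\gamma'(r)\,dr$ on $(0,S_0]$ has total variation $\|\mathfrak m\|\le3$. It also satisfies $\mathfrak m([t,S_0])=\gamma(t)$. Consequently,
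$$\int_0^bF(x+iy)\,dy=\frac{2h}\pi\int_0^{S_0}\frac{f(t)\,dt}{1+t^2}=\frac{2h}\pi\int\mathfrak m(dr)\,\frac2\pi\int_0^{\pi/2}\mathcal J(r\sin\alpha)\,d\alpha.$$

Draw $r$ from $|\mathfrak m|/\|\mathfrak m\|$ and $\alpha$ uniformly from $[0,\pi/2]$. Run the circuit with $S=r\sin\alpha\le S_0$. Multiply its output by $2h\|\mathfrak m\|/\pi$ and by the sign of $\mathfrak m$ at $r$. Lemma 7 gives the claim. ∎

### 3. Proofs of the upper bounds

*Proof of Theorem 1.* By Lemma 6(b), Proposition 5 applies with $h=\frac12+\frac1{2\Lambda}\le1$ and $M=2$. Take $x=\phi=0$ and $\vartheta_0=\ln\cot\frac\pi{4(\Lambda+1)}$, which gives $b=\frac12$. The evolution time is at most
$$\frac{1+1/\Lambda}\pi\ln\frac{4(\Lambda+1)}\pi\le\frac{(1+1/\Lambda)(1+\ln\Lambda)}\pi\le\frac{2+\ln\Lambda}\pi.$$
By (4), twice the output estimates $\mathcal I$ without bias, with root mean square at most $12$. The second term of (3) adds at most $1$. ∎

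*Proof of Theorem 2.* Apply Proposition 5 with $h=\frac12$, $M=1$, and $\vartheta_0=\pi(T-1)$. Then $b=\frac12-\eta$, where
$$\frac1\eta\ge\frac\pi2e^{\pi(T-1)}\ge e^{\pi(T-1)}+\ln32.\tag{7}$$
For $|x|\le1$, write
$$U(x+ib)=\int_0^xF(t)\,dt+i\int_0^bF(x+iy)\,dy.$$
A Hadamard test at a uniformly random $t$ handles the first term, and Proposition 5 handles the second. So for any $\phi$, the quantity $\operatorname{Im}[e^{i\phi}U(x+ib)]$ has an unbiased estimator with root mean square at most $5/2$, using circuits of evolution time at most $T$.

Let $\Gamma=1+8e^{-1/\eta}\ln(1/\varepsilon)$, and let $\varphi(x)$ be the probability density proportional to $e^{-\Gamma\cosh(x/\eta)}$. Its normalizing constant is at least $2\eta e^{-2\Gamma}$. Since $\cos1>\frac12$,
$$|\varphi(x-iy)|\le\frac{e^{2\Gamma}}{2\eta}\exp\big(-\tfrac\Gamma4e^{|x|/\eta}\big)\qquad(0\le y\le\eta).$$
Average (4) against $\varphi$ and shift the contour down by $\eta$. This gives
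$$\mathcal I=2\operatorname{Im}\int_{\mathbb R}\varphi(x-i\eta)\,U(x+ib)\,dx.$$

Using $|x|+2\le2e^{|x|/\eta}$, we find for $x_0\ge0$ that
$$\int_{|x|\ge x_0}|\varphi(x-i\eta)|\,(|x|+2)\,dx\le8\exp\big(2\Gamma-\tfrac\Gamma4e^{x_0/\eta}\big).\tag{8}$$
As $|U(x+ib)|\le|x|+\frac12$, discarding $|x|>1$ changes $\mathcal I$ by at most $16\exp(-\Gamma e^{1/\eta}/8)\le\varepsilon/4$.

Estimate the remaining integral by drawing $x\in[-1,1]$ with density proportional to $|\varphi(x-i\eta)|$. By (8) with $x_0=0$, the root mean square is at most $20e^{2\Gamma}$. Because the second moments are bounded uniformly over instances, we can clip and round the outputs toward zero to obtain finitely many outcomes, at a further bias of at most $\varepsilon/4$.

Chebyshev's inequality shows that $O(e^{4\Gamma}\varepsilon^{-2})$ copies suffice. Finally, $e^{4\Gamma}\le e^4\varepsilon^{-\kappa_+}$ by (7). ∎

### 4. The hard distributions

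From here on, fix $T\ge1$ and set
$$c=\frac{e^{-\pi(T+2)}}{8\pi^2},\qquad R=2T+3,\qquad d=\lceil2e^{12R/c}\rceil,\qquad L=\Big\lfloor\frac{\ln(1/\varepsilon)}{6d^2}\Big\rfloor.$$
Note that $40R^3\le1/c\le d$. For a large enough universal $C$, the hypotheses of Theorem 3 imply
$$\Lambda\ge2/c,\qquad\kappa_-\le1/(6d^2),\qquad L\ge d.\tag{9}$$
Let $\mathcal K=\{w:|w|\le R,\ \operatorname{Re}w\ge c\}$, and let $\gamma_L$ be the centered Gaussian density of variance $L$.

**Lemma 8.** *There is an even real polynomial $Q$ with $Q(\pm\frac12)=0$ and $|Q|\le5R^2e^{-2L}$ on $\mathcal K$, such that the even function $\chi=Q(\partial)\gamma_L$ satisfies*
$$|\chi(\omega)|\le e^{5Ld^2-|\omega|},\qquad\Theta:=\int\chi(\omega)\frac{\sinh(\omega/2)}{\omega/2}\,d\omega\ge(9Ld)^{-2}.$$

*Proof.* We use an even version of Newman's entire function [19],
$$E(w)=\int_0^\infty\cos(wt)\,t^{-t}\,dt.$$
It satisfies $E(0)\ge1$. Also $|E(w)|\le\exp(e^{|w|})$, because $(|w|+1)t-t\ln t\le e^{|w|}$.

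For real $w>\pi/2$, rotate the contour of $\int e^{\pm iwt}t^{-t}\,dt$ to the ray $t=\pm ir$. The arcs contribute nothing in the limit, since at $t=re^{\pm i\alpha}$ the integrand is bounded by $\exp[-r((w-\frac\pi2)\sin\alpha+\cos\alpha\ln r)]$. On the ray, $|t^{-t}|=e^{\pi r/2}$. Analytic continuation of the rotated integrals therefore gives
$$|E(w)|\le\frac1{\operatorname{Re}w-\pi/2}\qquad(\operatorname{Re}w>\pi/2).$$

Thus $E(6w/c)/E(0)$ has modulus at most $\frac14$ on $\mathcal K$ and at most $e^{d/2}$ on $|w|=2R$. Let $Q_0$ be its Taylor polynomial of degree $d$, which is even and real with $Q_0(0)=1$. By Cauchy's estimates, $|Q_0|\le\frac14+e^{d/2}2^{-d}\le1/e$ on $\mathcal K$. Set
$$Q(w)=(1-4w^2)\,Q_0(w)^{2L}.$$
This has the stated zeros and the stated bound on $\mathcal K$, and its degree is at most $3Ld$. Integration by parts gives
$$\int\chi(\omega)e^{w\omega}\,d\omega=Q(w)e^{Lw^2/2}.\tag{10}$$

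Since $|Q_0|\le1$ on $|w-2|\le1$, the maximum principle gives $|Q_0(w)|\le|w-2|^d$ outside that disk. Hence $|Q(1+iy)|\le5e^{3Ld|y|}$. Inverting (10) along $\operatorname{Re}w=1$ and using evenness yields
$$|\chi(\omega)|\le\frac5{2\pi}e^{L/2-|\omega|}\int e^{3Ld|y|-Ly^2/2}\,dy\le e^{5Ld^2-|\omega|}.$$

Finally, $\Theta=\int_{-1/2}^{1/2}Q(w)e^{Lw^2/2}\,dw$. On this interval $Q\ge0$ and $\max Q\ge1$. By Markov's inequality, $Q\ge\frac12$ on a subinterval of length $(6Ld)^{-2}$, which gives the bound on $\Theta$. ∎

For $|\lambda|\le\lambda_0:=\varepsilon/\Theta$ and $z=\pm1$, define
$$\sigma_\lambda(d\omega)=\tfrac14\delta_0(d\omega)+\Big(\frac{c\,e^{-c|\omega|}}{8\cosh(\omega/2)}+\lambda\chi(\omega)\Big)d\omega,\qquad\nu_\lambda(z,d\omega)=e^{z\omega/2}\sigma_\lambda(d\omega).$$
Since $\varepsilon\le e^{-6Ld^2}$, we have $|\lambda\chi(\omega)|\le\frac c{16}e^{-|\omega|}$, which is at most half of the unperturbed density. By (10), $\int\chi e^{\pm\omega/2}\,d\omega=0$. Therefore $\nu_\lambda$ is a probability measure on pairs $(z,\omega)$, and
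$$\nu_\lambda(1,d\omega)\ge\tfrac14\delta_0(d\omega)+\tfrac c{16}e^{-c|\omega|-\omega_-}\,d\omega,\qquad\int e^{|\omega|/\Lambda}\,d\nu_\lambda\le2.\tag{11}$$

### 5. The response of one circuit

**Lemma 9.** *Let $B$ be entire on $\mathbb C^2$. Suppose that, for all real $x$ and complex $w$,*
$$|B(x,w)|,\ |B(w,x)|\le\exp\big(\tfrac12x_-+\tfrac T2|\operatorname{Im}w|+2c(|x|+|w|)\big).\tag{12}$$
*Then $D(w)=e^{w/2}B(w,w)$ satisfies $|D(w)|\le e^{(R-1)|w|}$ for all $w$, and $|D(-x)|\le e^{-2cx}$ for $x>0$.*

*Proof.* For $w=x+iy$, consider the periodic entire function
$$\zeta\mapsto B\Big(x+\frac{y\sin(i+\zeta)}{\sinh1},\ x+\frac{y\sin(i-\zeta)}{\sinh1}\Big).$$
It equals $B(w,w)$ at $\zeta=0$. On the lines $\operatorname{Im}\zeta=\pm1$, one argument is real with modulus at most $2|w|$, and the other has modulus at most $4|w|$. The maximum principle gives $|B(w,w)|\le e^{(1+2T+12c)|w|}$, which proves the first claim.

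For the second claim, fix $x>0$ and consider the subharmonic function
$$u(\zeta)=x^{-1}\ln|B(-x,-x+x\zeta)|-\tfrac12-6c$$
on the closed unit disk. Applying (12) with the first argument real gives $u\le\frac T2|\operatorname{Im}\zeta|$. Applying it with the second argument real gives $u(t)\le-t/2$ for $0\le t\le1$.

On the upper half-disk, define the harmonic function
$$v(re^{i\alpha})=\frac r{2\pi}\big[\sin\alpha\ln r-(\pi-\alpha)\cos\alpha\big]+\frac{r^2}2\cos2\alpha+\frac{T+2}2\,r\sin\alpha.$$
It is at least $-r/2$ at $\alpha=0$, at least $0$ at $\alpha=\pi$, and at least $\frac T2\sin\alpha$ at $r=1$. Hence it dominates both $u(\zeta)$ and $u(\bar\zeta)$. Averaging over the circle of radius $r=e^{-\pi(T+2)}$ gives
$$u(0)\le\frac r{\pi^2}\big[\ln r-1+\pi(T+2)\big]=-8c.$$
Thus $|B(-x,-x)|\le e^{(1/2-2c)x}$. ∎

**Lemma 10.** *Let $\Psi$ be an entire Hilbert-space-valued function with*
$$\|\Psi(w)-\Psi(0)\|\le a|w|e^{T|\operatorname{Im}w|/2}.$$
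*Let $A$ be bounded and Hermitian, and put $\mathcal N^2=\int\|A\Psi(\omega)\|^2\,\nu_\lambda(1,d\omega)$. Then*
$$\Big|\int\langle\Psi(\omega)|A|\Psi(\omega)\rangle\,e^{\omega/2}\chi(\omega)\,d\omega\Big|\le\delta\,a\,\mathcal N,\qquad\delta:=c^{-4}e^{-L}.$$

*Proof.* Let $\Delta=\Psi-\Psi(0)$, and define the entire function
$$\mathcal A(w,w')=\langle\Psi(\bar w')|A|\Psi(w)\rangle-\langle\Psi(0)|A|\Psi(0)\rangle.$$
For real $x$, we have $\mathcal A(x,w)=\langle\Delta(\bar w)|A\Psi(x)\rangle+\langle A\Psi(0)|\Delta(x)\rangle$. The atom in (11) gives $\|A\Psi(0)\|\le2\mathcal N$. Using $|w|\le e^{c|w|}/c$, we obtain
$$|\mathcal A(x,w)|\le\frac ac\,e^{c(|x|+|w|)+T|\operatorname{Im}w|/2}\big(\|A\Psi(x)\|+2\mathcal N\big).$$

Smooth along the diagonal by setting
$$B_0(w,w')=\int\gamma_L(r)\,e^{r/2}\,\mathcal A(w+r,w'+r)\,dr.$$
The Cauchy–Schwarz inequality and (11) give
$$\int\gamma_L(r)e^{r/2+2c|r|}\|A\Psi(x+r)\|\,dr\le\frac{4\mathcal N}{\sqrt c}\,e^{(x_-+c|x|)/2}\Big(\int\gamma_L^2\,e^{2|r|}\,dr\Big)^{1/2}.$$
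Moreover, $\int\gamma_L^2e^{2|r|}\,dr\le e^L$ and $\int\gamma_Le^{|r|}\,dr\le2e^{L/2}$. Since $B_0(w,x)=\overline{B_0(x,\bar w)}$, we conclude that $B_0=\mathcal N'B$, where $\mathcal N'=8c^{-3/2}e^{L/2}a\mathcal N$ and $B$ satisfies (12).

Let $D$ be as in Lemma 9. For real $w$,
$$\mathcal N'D(w)=\int\gamma_L(\omega-w)\,e^{\omega/2}\mathcal A(\omega,\omega)\,d\omega.$$
Because $Q$ is even and $\int e^{\omega/2}\chi\,d\omega=0$, the integral to be bounded equals $\mathcal N'Q(\partial)D(0)$.

The first bound in Lemma 9 shows that the Borel transform $\mathcal B$ of $D$ has modulus at most $1$ on $|\zeta|=R$. By the second, the formula $\mathcal B(\zeta)=-\int_0^\infty D(-x)e^{\zeta x}\,dx$ continues $\mathcal B$ to $\operatorname{Re}\zeta<2c$, with modulus at most $1/c$ on $\operatorname{Re}\zeta=c$. We may therefore take the contour to be $\partial\mathcal K$, whose length is at most $2\pi R$. This yields
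$$\mathcal N'|Q(\partial)D(0)|\le\mathcal N'\,\frac Rc\,5R^2e^{-2L}\le\delta a\mathcal N.\qquad∎$$

### 6. Proof of the lower bound

*Proof of Theorem 3.* Consider an algorithm that uses $N$ copies and $\ell=2^{o(n)}$ calls. The bounds below hold for each value of its classical randomness.

*Step 1: the instances.* Let $m$ be a power of two and $m'=2^{n-1}/m$. Draw $\omega_1,\dots,\omega_m$ independently from $\sigma_\lambda/\sigma_\lambda(\mathbb R)$, and draw independent Haar-random unit vectors $e_1,\dots,e_m\in\mathbb C^{m'}$. With $\Pi_k=|k\rangle\langle k|\otimes|e_k\rangle\langle e_k|$, set
$$G=-\sum_k\frac{\omega_k}2Z\otimes\Pi_k+2n\,I\otimes\Big(I-\sum_k\Pi_k\Big),\qquad H=V=X\otimes I.$$
We let $n\to\infty$ and then $m\to\infty$, with everything else fixed.

The subspace in the last term has vanishing thermal weight. Apart from it, a copy of $\rho$ is a random state $|z\rangle|k\rangle|e_k\rangle$, where $Z|z\rangle=z|z\rangle$, with probability proportional to $e^{z\omega_k/2}$. The law of large numbers has three consequences.

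- The squared norm in (1) tends in probability to $\int e^{z\omega/\Lambda}\,d\nu_\lambda\le2$. Thus the instance has scale $\Lambda$ with probability tending to one.
- The gradient tends in probability to
$$g_\lambda=-\int\frac{4\sinh(\omega/2)}\omega\,\sigma_\lambda(d\omega)=g_0-2\lambda\Theta.$$
- Up to vanishing total variation, the $N$ copies have distinct indices $k_i$, and their pairs $(z_i,\omega_{k_i})$ have law $\nu_\lambda^{\otimes N}$, independently of the indices.

For the last point, compare with uniform indices and $\nu_\lambda^{\otimes N}$. On distinct indices, the likelihood ratio is a conditional expectation of $\big[\frac{\sigma_\lambda(\mathbb R)}m\sum_k2\cosh(\omega_k/2)\big]^{-N}$, which is bounded and tends to one.

Since $g_{\pm\lambda_0}=g_0\mp2\varepsilon$, the transcripts of a correct algorithm at $\lambda=\pm\lambda_0$ have total variation distance at least $\frac13-o(1)$.

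*Step 2: labels do not pass between circuits.* Define an ideal experiment in which the calls of each circuit use $G$ with $\Pi_k$ replaced by zero, unless $k$ is the index of one of that circuit's own copies. We show that this changes the transcript by $o(1)$. Condition on all $\omega_k$, on the spins $z_i$, and on distinct indices $k_i$.

We need an inequality on the unit sphere of $\mathbb R^{2m'}$. Let $P$ be a vector-valued polynomial of degree $r\le m'$, and let $x_1$ be a coordinate. The spherical Laplacian of $x_1$ is $-(2m'-1)x_1$, so integration by parts gives, in $L^2$ norms,
$$(2m'-1)\|x_1P\|^2=\int\nabla x_1\cdot\nabla(x_1|P|^2)\le\|P\|^2+2\|x_1P\|\,\|\nabla P\|.$$
Expansion in spherical harmonics gives $\|\nabla P\|^2\le r(r+2m'-2)\|P\|^2$. Hence
$$\|x_1P\|^2=O\big((r+1)/m'\big)\,\|P\|^2.\tag{13}$$

Every call is affine in $\Pi_k$. In the ideal experiment, the probability of any history of earlier outcomes is therefore $|P(e_k)|^2$, for a polynomial $P$ of degree at most $2\ell+1$.

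If the current circuit holds no copy with index $k$, its state does not depend on $e_k$. Its weight on $\Pi_k$ before a call is then $\langle e_k|\varsigma|e_k\rangle$, where $\varsigma\ge0$ has trace at most one and is independent of $e_k$. Diagonalize $\varsigma$, apply (13), and sum over $k$ and over histories. At each call, the expected weight on all deleted projectors is $O(m\ell/m')$.

Real and ideal calls agree on the complement of those projectors. After deferring measurements, the hybrid argument [20] bounds the expected distance between the two final states by $O(\ell\sqrt{m\ell/m'})=o(1)$.

*Step 3: the Fisher information of an ideal circuit.* Now condition on the indices and on the vectors $e_k$. Consider a circuit with $K$ copies, relabeled $1,\dots,K$. Its final state $\Psi$, including ancillas, is a function of pairs $(z_i,\omega_i)$ with law $\nu_\lambda^{\otimes K}$. These pairs are independent of all earlier outcomes. We may assume that the final measurement is projective.

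Let $\Psi_l$ be the state before call $l$, and define
$$a_i=\sum_l\|\tau_l\|\,\|\Pi_i\Psi_l\|,$$
where $\Pi_i$ acts on the register addressed by that call. Orthogonality of the projectors and the Cauchy–Schwarz inequality give $\sum_ia_i^2\le T^2$.

Let $a_i^0$ be the value of $a_i$ at $\omega_i=0$. Changing $\omega_i$ from $0$ to a complex number $w$ multiplies call $l$ by the commuting factor $e^{iw\tau_l\otimes Z\otimes\Pi_i/2}$. Telescoping over the calls gives
$$\|\Psi(w)-\Psi(0)\|\le a_i^0|w|e^{T|\operatorname{Im}w|/2}.$$

Let $A$ be a real function of the outcome, viewed as an observable. Put $\mathcal N_i^2=\int\|A\Psi\|^2\,\nu_\lambda(z_i,d\omega_i)$, and let $\mathbb E_{-i}$ average over the other pairs. Differentiate the product measure and apply Lemma 10 to each factor, reflecting $\omega_i$ when $z_i=-1$. We obtain
$$|\partial_\lambda\mathbb E_\lambda[A]|\le\delta\sum_{i,z_i}\mathbb E_{-i}[a_i^0\mathcal N_i]\le\delta\,(4T^2)^{1/2}\big(K\,\mathbb E_\lambda[A^2]\big)^{1/2}.$$
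The second inequality uses Cauchy–Schwarz and the fact that each point $(z_i,0)$ has mass $\frac14$.

Let $\mathsf P_\lambda$ be the law of the outcome. Its support does not depend on $\lambda$, since the measures $\nu_\lambda$ are mutually absolutely continuous. Taking $A=\partial_\lambda\ln\mathsf P_\lambda$ bounds the Fisher information by $4KT^2\delta^2$. Equivalently, $\|\partial_\lambda\sqrt{\mathsf P_\lambda}\|_2\le\sqrt K\,T\delta$. Integrating over $\lambda$ gives
$$\sum_o\sqrt{\mathsf P_{\lambda_0}(o)\,\mathsf P_{-\lambda_0}(o)}\ge1-2K(\lambda_0T\delta)^2.$$

*Step 4: conclusion.* The last bound holds after every history. Backward induction over the circuits shows that the corresponding overlap of the full transcripts is at least $1-2N(\lambda_0T\delta)^2$. Their total variation distance is therefore at most $2\lambda_0T\delta\sqrt N$.

By Steps 1 and 2, this quantity must be at least $\frac14$. Using $T\le1/c\le d\le L$ and (9), we conclude that
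$$N\ge\frac{\Theta^2}{64T^2\delta^2\varepsilon^2}\ge\frac{c^8e^{2L}}{64T^2(9Ld)^4\,\varepsilon^2}\ge\frac{e^{L+1}}{\varepsilon^2}\ge\varepsilon^{-2-\kappa_-}.\qquad∎$$

*Proof of Corollary 4.* For the upper bound, take $T=1+\frac1\pi\ln\mu$. If $\mu=\Lambda$, average the estimator of Theorem 1, clipping and rounding as in Section B3. Otherwise $\kappa_+=1/\ln(1/\varepsilon)$, and Theorem 2 gives $N\le Ce\,\varepsilon^{-2}$.

For the lower bound, take $T=\frac1\pi\ln\frac\mu{C\ln\mu}$. For large $\mu$, we have $T\ge1$, $Ce^{\pi T}\le\Lambda$, and
$$\kappa_-\ge e^{-\mu/\pi}\ge(\ln(1/\varepsilon))^{-1/\pi}.$$
Theorem 3 applies and gives $N\varepsilon^2\ge\exp\sqrt{\ln(1/\varepsilon)}$, which exceeds $C'$ for large $\mu$. Since $N$ is nonincreasing in $T$, it follows that $T_*\ge T$. ∎
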